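\documentclass{amsart}
\usepackage{amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\capa}{\operatorname{cap}}

\title{An Exact Strassen Theorem for Analytic Preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60A10, 60E15, 28A35, 90C46}
\keywords{analytic sets, eventual domination, Kantorovich duality, monotone couplings, Strassen's theorem}

\begin{document}

\begin{abstract}
For a closed preorder, two laws admit a monotone coupling exactly when every bounded monotone test function has ordered means. For $F_\sigma$ preorders such as eventual domination, Jaffe and Raban showed that this condition gives only approximately monotone couplings. We extend their duality formula to all analytic preorders, and we determine exactly when its primal problem is attained.

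The main result is that Strassen's theorem holds without error for every analytic preorder, once monotone test functions may take values in an explicit family of ordered sequence spaces. These spaces are indexed by well-founded trees. No countable bound on the rank of the trees is possible, even for eventual domination of binary sequences. We also give two sufficient conditions for attainment that involve only monotone events.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Let $\mu,\nu$ be Borel probability measures on a Polish space $S$. We write $\Pi(\mu,\nu)$ for the set of their \emph{couplings}, the probability measures on $S\times S$ with first marginal $\mu$ and second marginal $\nu$. A \emph{preorder} is a reflexive and transitive relation $R\subseteq S\times S$, and its monotone events form the class
\[
R^*:=\{A\subseteq S\text{ Borel}: x\in A\text{ and }(x,y)\in R\text{ imply }y\in A\}.
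\]
For closed $R$, Strassen's theorem \cite{Strassen,KKO} says that some coupling is concentrated on $R$ if and only if $\mu(A)\le\nu(A)$ for all $A\in R^*$. It is the model case of Thorisson's working hypothesis, discussed in \cite{JR}, that relations between distributions should correspond to couplings.

Many preorders on path spaces are not closed. The main example is \emph{eventual domination}, where $x\preceq y$ means that $x_n\le y_n$ for all large $n$. Following work on equivalence relations \cite{Jaffe,PR}, Jaffe and Raban \cite[Theorem~1.1]{JR} proved for every $F_\sigma$ preorder that
\begin{equation}\label{eq:JR}
\max_{A\in R^*}\big(\mu(A)-\nu(A)\big)=\inf_{\pi\in\Pi(\mu,\nu)}\big(1-\pi(R)\big).
\end{equation}
We call the left side the dual problem and the right side the primal problem. They also showed that both sides can vanish although no coupling is concentrated on $R$.

\subsection{Problem Statement}

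This leaves two questions.
\begin{itemize}
\item How irregular can $R$ be in \eqref{eq:JR}?
\item Which relation between $\mu$ and $\nu$ is equivalent to attainment in the primal problem?
\end{itemize}
The second is the harder one. The general duality theorems of Kellerer \cite{Kellerer} and of Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS} compute the value of a transport problem or of its relaxation, and they do not decide attainment.

We look for an answer of the same shape as Strassen's: one monotone function should be integrated against both measures. Real-valued functions carry no more information than $R^*$, so we enlarge their range.

A \emph{tree} is either a single root, which has rank $0$, or a root to which a sequence of previously constructed trees $T_1,T_2,\ldots$ is attached, which has rank $\sup_n(\operatorname{rank}T_n+1)$. Thus a tree is countable and has no infinite branch. In the second case we write an element of $\R^T$ as $v=(v_0;v_1,v_2,\ldots)$, with $v_0\in\R$ and $v_n\in\R^{T_n}$.

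Define a set $C_T\subseteq\R^T$ and a function $L_T:C_T\to[0,\infty]$ recursively. In rank $0$, let $C_T=[0,\infty)$ and $L_T(v)=v$. In positive rank, let $v\in C_T$ if and only if
\begin{equation}\label{eq:cone}
v_n\in C_{T_n}\text{ for all }n\ge1\qquad\text{and}\qquad L_T(v):=v_0+\liminf_{n\to\infty}L_{T_n}(v_n)\ge0.
\end{equation}
Write $v\le_Tw$ when $w-v\in C_T$. This is a Borel partial order (Lemma~\ref{lem:fatou}), and it does not depend on $S$, $R$, $\mu$ or $\nu$.

A \emph{test} is a Borel map $\Phi:S\to\R^T$ such that each coordinate is bounded and, for some Borel set $D$ with $\mu(D)=\nu(D)=1$,
\[
\Phi(x)\le_T\Phi(y)\qquad\text{for all }(x,y)\in R\cap(D\times D).
\]
Its rank is the rank of $T$, and its integrals are taken coordinatewise. The tests of rank $0$ are, up to null sets, the usual bounded monotone functions.

\subsection{Main Results}

Recall that analytic sets include all Borel sets and are universally measurable.

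\begin{theorem}\label{thm:main}
Let $R$ be an analytic preorder on a Polish space $S$, and let $\mu,\nu$ be Borel probability measures on $S$.
\begin{enumerate}
\item[(a)] Formula \eqref{eq:JR} holds, and the maximum is attained. Denote the common value by $d$.
\item[(b)] There is a coupling $\pi\in\Pi(\mu,\nu)$ with $\pi(R)=1$ if and only if
\begin{equation}\label{eq:test}
\int\Phi\,d\mu\le_T\int\Phi\,d\nu
\end{equation}
for every tree $T$ and every test $\Phi:S\to\R^T$. For $0<r\le1$, there is a coupling with $\pi(R)\ge1-r$ if and only if
\begin{equation}\label{eq:testr}
\int\Phi\,d\mu\le_T\int\Phi\,d\nu+rw
\end{equation}
for every test $\Phi$ and every $w\in\R^T$ such that $0\le_T\Phi\le_Tw$ holds $(\mu+\nu)$-almost everywhere.
\item[(c)] Part (b) fails if the ranks are bounded by a countable ordinal $\alpha$. More precisely, let $R$ be eventual domination on $\{0,1\}^\N$. For each $\alpha<\omega_1$ there are $\mu,\nu$ which satisfy \eqref{eq:test} for all tests of rank at most $\alpha$, but have no coupling with $\pi(R)=1$.
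\end{enumerate}
\end{theorem}

Part (b) is the main contribution. It gives a necessary and sufficient condition for primal attainment for each pair of marginals, namely \eqref{eq:test} if $d=0$, and \eqref{eq:testr} with $r=d$ otherwise. We call (a) and (b) the positive part of the theorem and (c) the negative part. Part (a) is false for coanalytic preorders (Example~\ref{ex:coanalytic}).

The second theorem gives conditions under which monotone events alone settle the question.

\begin{theorem}\label{thm:attain}
In the setting of Theorem~\ref{thm:main}, the primal problem is attained under either of the following conditions.
\begin{enumerate}
\item[(a)] One of $\mu,\nu$ is purely atomic on the $\sigma$-algebra generated by $R^*$.
\item[(b)] Up to $(\mu+\nu)$-null sets the dual problem has at most countably many maximizers, and every maximizing sequence of sets has a subsequence converging in $(\mu+\nu)$-measure.
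\end{enumerate}
Condition (b) holds whenever the dual maximizer is unique up to null sets.
\end{theorem}

Neither half of condition (b) can be dropped; see Examples~\ref{ex:lex} and~\ref{ex:strict}.

We now describe the proofs and what they owe to earlier work. Theorem~\ref{thm:main}(a) is a short combination of Kellerer's capacity argument \cite{Kellerer} (see also \cite{HS}) with the standard iteration of Lusin's separation theorem. Related results for balayage orders appear in \cite[Chapter~XI]{DM}.

For part (b), we write $\nu-\mu$ as a convergent series of divergences of flows along $R$. The flows are found by interleaving infinitely many copies of the proof of Choquet's capacitability theorem. A series is used because monotone tests give no a priori bound on the mass of a flow. The passage from flows to couplings is a known idea; see Gabrielli and Minelli \cite{GM} for countable posets and Lov\'asz \cite{Lovasz} for measurable spaces.

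The orders $\le_T$ also have antecedents. Repeated closure of a class of nonnegative functions under lower limits is used in game-theoretic probability \cite{VS}, and lexicographic orders are used in optimal transport in \cite{BC}. Example~\ref{ex:strict} shows that lexicographic orders, of any countable length, cannot replace the orders $\le_T$. The proof of Theorem~\ref{thm:attain}(b) adapts a maximality argument of Marrakchi \cite{Marrakchi}.

We do not know whether the tests in Theorem~\ref{thm:main}(b) can always be taken monotone on all of $S$.

\section{Examples of Tests and of Attainment}

The first example shows how a test detects non-attainment. The other two apply Theorem~\ref{thm:attain} to models considered in \cite{JR}.

\begin{example}[a test of rank one]\label{ex:lex}
Let $T$ have rank $1$. Then $(b;a,2a,3a,\ldots)\in C_T$ if and only if $a>0$, or $a=0$ and $b\ge0$. So $\le_T$ contains a copy of the lexicographic plane.

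In \cite[Example~4.1]{JR}, the space is $[0,2]$, the relation is $R=\{x=y\}\cup\{y>x+1\}$, and $\mu,\nu$ are uniform on $[0,1]$ and $[1,2]$. Put $\phi=\ind_{[0,1]}$ and $\psi(x)=x-\ind_{(1,2]}(x)$. Since $\psi(y)>\psi(x)$ when $y>x+1$, the map $\Phi=(\phi;\psi,2\psi,\ldots)$ is a test. It violates \eqref{eq:test}, because $\int\Phi\,d(\nu-\mu)=(-1;0,0,\ldots)$. Here every dual maximizing sequence approaches the compact, but uncountable, family of maximizers $[t,1]\cup(1+t,2]$, $0\le t\le1$.
\end{example}

\begin{example}[Ising model]
Consider eventual domination on $\{0,1\}^V$, with $V$ countable. Monotone events are tail events \cite[Section~2]{JR}, and extremal Gibbs measures are tail trivial \cite[Theorem~7.7]{Georgii}. So if $\mu$ is a countable mixture of extremal Gibbs measures, Theorem~\ref{thm:attain}(a) shows that the primal problem is attained for every $\nu$.
\end{example}

\begin{example}[diffusions]
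On $C([0,\infty);\R)$, let $x\preceq y$ mean that $x_t\le y_t$ for all small $t>0$. For each $t>0$, a monotone event contains a path if and only if it contains that path stopped at $t$. It therefore belongs to the germ $\sigma$-algebra at time $0$. If $\mu$ obeys Blumenthal's zero-one law, as a Feller diffusion started at a point does, then the primal problem is attained for every $\nu$.
\end{example}

\section{Proof of Positive Part of Theorem~\ref{thm:main}}

Throughout, $\N=\{1,2,\ldots\}$ and
\[
\xi:=\nu-\mu,\qquad\rho:=\tfrac12(\mu+\nu),\qquad\nabla\phi(x,y):=\phi(y)-\phi(x).
\]
We write $m(\phi)$ for $\int\phi\,dm$. Functions carry the supremum norm, and signed measures carry the dual norm, so $\|\xi\|\le2$. A property holds \emph{essentially on $R$} if it holds on $R\cap(D\times D)$ for some Borel $D$ with $\rho(D)=1$.

We use two elementary facts. First, a measure on $S\times S$ whose marginals are at most $\mu$ and $\nu$ is dominated by a coupling: add the normalized product of the two remainders. Second, if $(z_k)$ is bounded in a finite product of copies of $L^2(\rho)$ and $\R$, then there are $\tilde z_k\in\operatorname{conv}(z_k,z_{k+1},\ldots)$ converging almost everywhere. This follows from weak compactness and Mazur's lemma, and we call the $\tilde z_k$ \emph{forward convex combinations}.

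Subsection~\ref{sub:scalar} proves (a). Subsection~\ref{sub:nec} proves necessity in (b) and reduces \eqref{eq:testr} to \eqref{eq:test}. The remaining subsections prove sufficiency.

\subsection{Duality for monotone events}\label{sub:scalar}

\begin{lemma}\label{lem:sep}
Let $P,Q\subseteq S$ be Borel sets with $R\cap(P\times Q)=\emptyset$. Then some $A\in R^*$ contains $P$ and is disjoint from $Q$.
\end{lemma}

\begin{proof}
The set $Q^\downarrow$ of points lying below a point of $Q$ is analytic, contains $Q$, and is disjoint from $A_0:=P$. Suppose that $A_n$ is Borel and disjoint from $Q^\downarrow$. The set $A_n^\uparrow$ of points lying above a point of $A_n$ is analytic, and it is disjoint from $Q^\downarrow$ by transitivity. Disjoint analytic sets can be separated by a Borel set \cite[Theorem~14.7]{Kechris}, so there is a Borel $A_{n+1}\supseteq A_n^\uparrow$ disjoint from $Q^\downarrow$. Take $A=\bigcup_nA_n$.
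\end{proof}

For $E\subseteq S\times S$, let $\capa(E)$ be the infimum of $\mu(f)+\nu(g)$ over Borel $f,g:S\to[0,1]$ with $f(x)+g(y)\ge1$ on $E$. Kellerer's duality theorem \cite{Kellerer} gives
\begin{equation}\label{eq:kellerer}
\capa(R)=\sup_{\pi\in\Pi(\mu,\nu)}\pi(R).
\end{equation}
We recall why this covers analytic sets. The inequality $\ge$ is clear. The function $\capa$ is continuous along increasing unions: take forward convex combinations of nearly optimal pairs, and set the limits equal to $1$ where convergence fails. It is outer regular, since $f$ and $g$ have lower semicontinuous majorants with nearly the same integrals. By Choquet's theorem \cite[Theorem~30.13]{Kechris}, $\capa(R)$ is therefore the supremum of $\capa(K)$ over compact $K\subseteq R$. For compact $K$, the identity $\capa(K)=\max_\pi\pi(K)$ is Strassen's \cite[Theorem~1.27]{Villani}.

Let $(f,g)$ be admissible for $R$ and let $0<s<1$. Lemma~\ref{lem:sep} applies to $P=\{f<s\}$ and $Q=\{g\le1-s\}$, and gives
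\[
\sup_{A\in R^*}(\mu(A)-\nu(A))\ge\mu(f<s)-\nu(g>1-s).
\]
The integral of the right side over $s$ is $1-\mu(f)-\nu(g)$. By \eqref{eq:kellerer}, the dual value is at least the primal value. The reverse inequality follows from $\ind_A(x)-\ind_A(y)\le1-\ind_R(x,y)$.

For attainment, put $e(A):=d+\xi(A)\ge0$ for $A\in R^*$. We have $e(A\cup B)+e(A\cap B)=e(A)+e(B)$. Hence both $e(\bigcup_kA_k)$ and $e(\bigcap_kA_k)$ are at most $\sum_ke(A_k)$. It follows that
\begin{equation}\label{eq:limsup}
\sum_ke(A_k)<\infty\quad\Longrightarrow\quad\limsup_kA_k\text{ and }\liminf_kA_k\text{ are dual maximizers.}
\end{equation}
This proves (a).

\subsection{Necessity, and a reduction}\label{sub:nec}

By induction on the rank, $C_T$ and $L_T$ are Borel, $C_T$ contains every vector with nonnegative coordinates and is stable under positive scalars, and $L_T$ is positively homogeneous.

\begin{lemma}\label{lem:fatou}
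Let $Z$ be a $C_T$-valued random variable with integrable coordinates. Then $\mathbb EZ\in C_T$ and $L_T(\mathbb EZ)\ge\mathbb EL_T(Z)$. Moreover, $C_T$ is a convex cone and $C_T\cap(-C_T)=\{0\}$.
\end{lemma}

\begin{proof}
We use induction on the rank, and rank $0$ is clear. In positive rank, $\mathbb EZ_n\in C_{T_n}$ for $n\ge1$, and Fatou's lemma gives
\[
\mathbb EZ_0+\liminf_nL_{T_n}(\mathbb EZ_n)\ge\mathbb EZ_0+\liminf_n\mathbb EL_{T_n}(Z_n)\ge\mathbb EL_T(Z)\ge0.
\]
Convexity is the case of a two-valued $Z$. If $\pm v\in C_T$, then $v_n=0$ for $n\ge1$ by induction, and so $\pm v_0\ge0$.
\end{proof}

If $\pi\in\Pi(\mu,\nu)$ has $\pi(R)=1$ and $\Phi$ is a test, then $\nabla\Phi\in C_T$ holds $\pi$-almost surely. The lemma gives $\xi(\Phi)\in C_T$, which is \eqref{eq:test}.

Next we deduce the second assertion of (b) from the first. Let $0<r\le1$. Form $\hat S$ by adding to $S$ two isolated points, a least element $\bot$ and a greatest element $\top$. Let $\hat R$ be the resulting analytic preorder, and put
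\begin{equation}\label{eq:hat}
\hat\mu=\frac{\mu+r\delta_\bot}{1+r},\qquad\hat\nu=\frac{\nu+r\delta_\top}{1+r}.
\end{equation}
Suppose that $\hat\pi\in\Pi(\hat\mu,\hat\nu)$ is concentrated on $\hat R$. The restriction of $(1+r)\hat\pi$ to $S\times S$ lives on $R$, has mass at least $1-r$, and has marginals at most $\mu$ and $\nu$. So some $\pi\in\Pi(\mu,\nu)$ has $\pi(R)\ge1-r$. Conversely, given such a $\pi$, scale its restriction to $R$ down to mass $1-r$. Send the unused part of $\mu$ to $\top$, and send $\bot$ to the unused part of $\nu$. After normalization, this is a coupling of $\hat\mu,\hat\nu$ on $\hat R$.

After subtracting its value at $\bot$, a test on $\hat S$ is exactly a pair $(\Phi,w)$ as in \eqref{eq:testr}, with $w$ the value at $\top$. So \eqref{eq:test} for $\hat\mu,\hat\nu$ is \eqref{eq:testr} for $\mu,\nu$. It remains to show that \eqref{eq:test} is sufficient.

\subsection{From flows to couplings}

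A \emph{flow} is a finite nonnegative Borel measure $\gamma$ on $S\times S$ concentrated on $R$. If its marginals are $\gamma^1$ and $\gamma^2$, its \emph{divergence} is $\partial\gamma:=\gamma^2-\gamma^1$. Thus $\partial\gamma(\phi)=\gamma(\nabla\phi)$.

\begin{lemma}\label{lem:flow}
Let $\alpha,\beta$ be finite nonnegative measures on $S$. If some flow $\gamma$ has $\partial\gamma=\beta-\alpha$, then some flow has marginals $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Put $m:=\alpha+\gamma^2=\beta+\gamma^1$. Since $\gamma^1\le m$, we can write $\gamma(dx,dy)=m(dx)Q(x,dy)$ for a sub-Markov kernel $Q$. Its killing probability $s(x):=1-Q(x,S)$ satisfies $sm=\beta$. Iterating $m=\alpha+mQ$ gives
\[
m_0:=\sum_{k\ge0}\alpha Q^k\le m.
\]
Run the killed Markov chain with kernel $Q$ and initial measure $\alpha$. Its occupation measure $m_0$ is finite, so almost every path is finite. The distribution of its last position is $sm_0\le\beta$. This distribution has mass $\alpha(S)=\beta(S)$, so it equals $\beta$.

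The expected measure of the jumps is $m_0(dx)Q(x,dy)\le\gamma$, so almost every path has all its jumps in $R$. Since $R$ is a preorder, the pair of first and last positions lies in $R$. Its distribution is the required flow.
\end{proof}

\begin{lemma}\label{lem:series}
Suppose that there are flows $\gamma_1,\gamma_2,\ldots$ with
\begin{equation}\label{eq:series}
\|\xi-\partial\gamma_1-\cdots-\partial\gamma_j\|\le2^{-j}\qquad\text{for all }j\ge1.
\end{equation}
Then some $\pi\in\Pi(\mu,\nu)$ has $\pi(R)=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:series}, $\sum_i\|\partial\gamma_i\|<\infty$. Apply Lemma~\ref{lem:flow} to the Jordan decomposition of $\partial\gamma_i$. This gives a flow $\gamma_i'$ with the same divergence and with mass $\|\partial\gamma_i\|/2$. Then $\sum_i\gamma_i'$ is a flow with divergence $\nu-\mu$, and Lemma~\ref{lem:flow} applies again.
\end{proof}

\subsection{The functional generated by the tests}

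For the rest of this section, assume \eqref{eq:test}. For a test $\Phi:S\to\R^T$ we may then define
\[
h_\Phi:=L_T(\nabla\Phi)\quad\text{essentially on }R,\qquad a_\Phi:=L_T(\xi(\Phi)).
\]
Both take values in $[0,\infty]$. If $\Phi=(\phi;\Phi_1,\Phi_2,\ldots)$ has positive rank, then each $\Phi_n$ is a test, and
\begin{equation}\label{eq:graft}
h_\Phi=\nabla\phi+\liminf_nh_{\Phi_n},\qquad a_\Phi=\xi(\phi)+\liminf_na_{\Phi_n}.
\end{equation}
Conversely, a bounded Borel function $\phi$ and any tests $\Phi_n$ form a test $(\phi;\Phi_1,\Phi_2,\ldots)$, provided that $\nabla\phi+\liminf_nh_{\Phi_n}\ge0$ essentially on $R$.

For an arbitrary function $f:R\to[0,\infty)$, define
\[
p(f):=\inf\{a_\Phi:\Phi\text{ is a test and }f\le h_\Phi\text{ essentially on }R\}\in[0,\infty].
\]

\begin{lemma}\label{lem:p}
The functional $p$ has the following properties.
\begin{enumerate}
\item[(i)] It is monotone, positively homogeneous and subadditive, and $p(0)=0$.
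\item[(ii)] If $f\le\liminf_kf_k$ essentially on $R$, then $p(f)\le\liminf_kp(f_k)$.
\item[(iii)] If $\phi$ is bounded and Borel and $f-\nabla\phi\ge0$ on $R$, then $p(f-\nabla\phi)\le p(f)-\xi(\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), only subadditivity needs proof. We show that for any tests $\Phi,\Phi'$ there is a test $\Psi$ with $h_\Psi\ge h_\Phi+h_{\Phi'}$ essentially on $R$ and $a_\Psi=a_\Phi+a_{\Phi'}$. The proof is by induction on the larger of the two ranks. If both are $0$, take $\Psi=\Phi+\Phi'$.

Otherwise, represent both tests as in \eqref{eq:graft}, taking all the $\Phi_n$ to be the zero function for a test of rank $0$. Choose subsequences $(n_k)$ and $(n_k')$ along which $a_{\Phi_n}$ and $a_{\Phi_n'}$ tend to their respective lower limits. The induction hypothesis gives a test $\Psi_k$ for the pair $\Phi_{n_k},\Phi'_{n_k'}$. Essentially on $R$,
\[
\nabla(\phi+\phi')+\liminf_kh_{\Psi_k}\ge h_\Phi+h_{\Phi'}\ge0.
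\]
So $\Psi=(\phi+\phi';\Psi_1,\Psi_2,\ldots)$ is a test, and $a_\Psi=a_\Phi+a_{\Phi'}$ by the choice of subsequences.

For (ii), we may pass to a subsequence and assume that the $p(f_k)$ are finite and convergent. Choose tests $\Phi_k$ with $f_k\le h_{\Phi_k}$ essentially on $R$ and $a_{\Phi_k}\le p(f_k)+1/k$. Then use the test $(0;\Phi_1,\Phi_2,\ldots)$.

For (iii), if $f\le h_\Phi$ essentially on $R$, use the test $(-\phi;\Phi,\Phi,\ldots)$.
\end{proof}

\subsection{Viable positions}

We will choose compact supports and mass bounds for the flows in \eqref{eq:series} by successive refinement. The next definition gives the property that each refinement must preserve.

A \emph{position} of length $n\ge0$ is a sequence $\sigma=(E_i,M_i)_{i\le n}$, with $E_i\subseteq R$ and $M_i\in(0,\infty]$. It stands for the requirement that $\gamma_i$ live on $E_i$ and have mass at most $M_i$. A \emph{multiplier} is a sequence $\lambda=(\phi_i,u_i)_{i\le n}$, with $\phi_i:S\to\R$ bounded and Borel and $u_i\in[0,\infty)$. Put $\psi_i:=\phi_i+\cdots+\phi_n$, and define
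\begin{align*}
f_{\sigma,\lambda}&:=\max_{i\le n}\ \ind_{E_i}\cdot(\nabla\psi_i-u_i)^+,\\
J_\sigma(\lambda)&:=p(f_{\sigma,\lambda})+\sum_{i\le n}\big(M_iu_i+2^{-i}\|\phi_i\|\big),
\end{align*}
where $\infty\cdot0=0$. By Lemma~\ref{lem:p}(i), $J_\sigma$ is nonnegative, convex and positively homogeneous. It increases when the $E_i$ or the $M_i$ increase.

Call $\sigma$ \emph{viable} if there is $\theta>1$ such that
\begin{equation}\label{eq:viable}
J_\sigma(\lambda)\ge\theta\,\xi(\psi_1)\qquad\text{for every multiplier }\lambda.
\end{equation}
Since $J_\sigma\ge0$, the inequality persists when $\theta$ is replaced by a smaller positive number. For $n=0$ we take $f_{\sigma,\lambda}=0$ and $\psi_1=0$, so the empty position is viable.

\begin{lemma}\label{lem:extend}
If $\sigma$ is viable, then so is the position $\sigma'$ obtained by appending $(R,\infty)$.
\end{lemma}

\begin{proof}
Let $\sigma$ have length $n$, and take $\theta\in(1,1+2^{-n-2}]$ satisfying \eqref{eq:viable}. A multiplier $\lambda'$ for $\sigma'$ consists of a multiplier $\lambda$ for $\sigma$ and a last pair $(\phi,u)$. We may assume $u=0$, since otherwise $J_{\sigma'}(\lambda')=\infty$.

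Let the $\psi_i$ be the sums associated with $\lambda$. We have $f_{\sigma',\lambda'}\ge\nabla\phi$ on $R$, and $f_{\sigma',\lambda'}\ge\nabla\phi+\nabla\psi_i-u_i$ on $E_i$ for $i\le n$. Hence
\[
f_{\sigma',\lambda'}-\nabla\phi\ge f_{\sigma,\lambda}\ge0\qquad\text{on }R.
\]
Lemma~\ref{lem:p}(i) and (iii) give $p(f_{\sigma',\lambda'})\ge p(f_{\sigma,\lambda})+\xi(\phi)$. Since $|\xi(\phi)|\le2\|\phi\|$, we conclude that
\[
J_{\sigma'}(\lambda')\ge J_\sigma(\lambda)+\xi(\phi)+2^{-n-2}|\xi(\phi)|\ge\theta\,\xi(\psi_1+\phi).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:refine}
Let $\sigma_k=(E_i^k,M_i^k)_{i\le n}$ be positions with $E_i^k\uparrow E_i$ and $M_i^k\uparrow M_i$ as $k\to\infty$. If $\sigma=(E_i,M_i)_{i\le n}$ is viable, then some $\sigma_k$ is viable.
\end{lemma}

\begin{proof}
Suppose not. For each $k$, some multiplier $\lambda_k=(\phi_i^k,u_i^k)_{i\le n}$ violates \eqref{eq:viable} for $\sigma_k$ and $\theta=1+1/k$. Necessarily $\xi(\psi_1^k)>0$, so after scaling
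\begin{equation}\label{eq:bad}
\xi(\psi_1^k)=1,\qquad J_{\sigma_k}(\lambda_k)\le1+1/k.
\end{equation}
In particular $\|\phi_i^k\|\le2^{i+1}$ and $u_i^k\le2/M_i^1$. By the convexity and monotonicity of $J$, forward convex combinations of the $\lambda_k$ again satisfy \eqref{eq:bad}. We may therefore assume that $u_i^k\to u_i$, and that $\phi_i^k\to\phi_i$ pointwise on a Borel set $D$ with $\rho(D)=1$. Set $\phi_i=0$ off $D$, and let $\lambda=(\phi_i,u_i)_{i\le n}$.

Dominated convergence gives $\xi(\psi_1)=1$. Also
\[
\|\phi_i\|\le\liminf_k\|\phi_i^k\|,\qquad M_iu_i\le\liminf_kM_i^ku_i^k,
\]
and $f_{\sigma_k,\lambda_k}\to f_{\sigma,\lambda}$ on $R\cap(D\times D)$. Lemma~\ref{lem:p}(ii) now yields $J_\sigma(\lambda)\le1$, which contradicts the viability of $\sigma$.
\end{proof}

\subsection{Construction of the flows}

Since $R$ is analytic and nonempty, $R=g(\N^\N)$ for a continuous map $g:\N^\N\to S\times S$. For $s\in\N^n$, put
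\[
N(s):=\{z\in\N^\N:z_l\le s_l\text{ for all }l\le n\}.
\]
We construct $b_i\in\N^\N$ and $M_i\in\N$, for $i\ge1$, so that every position
\[
\tau_n:=\big(g(N(b_i|n)),M_i\big)_{i\le n}
\]
is viable. Here $b|n$ denotes the first $n$ terms of $b$.

Suppose that $\tau_n$ has been constructed. For $k\in\N$, form a candidate for $\tau_{n+1}$ as follows: extend each $b_i|n$, $i\le n$, by the term $k$, and take $b_{n+1}|(n+1)=(k,\ldots,k)$ and $M_{n+1}=k$. As $k\to\infty$, these candidates increase to $\tau_n$ with $(R,\infty)$ appended. By Lemmas~\ref{lem:extend} and~\ref{lem:refine}, one of them is viable. This completes the recursion.

The set $K_i:=\bigcap_nN(b_i|n)$ is compact, so $F_i:=g(K_i)$ is a compact subset of $R$. By a diagonal argument, any sequence $z^n\in N(b_i|n)$ has a subsequence converging to a point of $K_i$. Therefore, for every bounded continuous $H$ on $S\times S$,
\begin{equation}\label{eq:compact}
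\sup_{g(N(b_i|n))}H\longrightarrow\max_{F_i}H\qquad\text{as }n\to\infty.
\end{equation}

Let $\Lambda$ be the vector space of sequences $\phi=(\phi_j)_{j\ge1}$ of bounded continuous functions on $S$ with finitely many nonzero terms. Fix $\phi\in\Lambda$ and put $\psi_i=\sum_{j\ge i}\phi_j$. For large $n$, apply the viability of $\tau_n$ to the multiplier $\lambda=(\phi_i,u_i)_{i\le n}$, where $u_i$ is the supremum of $(\nabla\psi_i)^+$ on $g(N(b_i|n))$. For this choice $f_{\tau_n,\lambda}=0$. Taking $\theta=1$ in \eqref{eq:viable} and using \eqref{eq:compact}, we obtain
\begin{equation}\label{eq:dualfeasible}
\xi(\psi_1)\le\sum_i\Big(M_i\max_{F_i}(\nabla\psi_i)^++2^{-i}\|\phi_i\|\Big).
\end{equation}

Let $\Gamma$ be the set of sequences $\gamma=(\gamma_i)_{i\ge1}$, where $\gamma_i$ is a nonnegative measure on $F_i$ of mass at most $M_i$. It is convex, and it is compact in the product of the weak topologies. On $\Gamma\times\Lambda$ define
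\begin{align*}
G(\gamma,\phi)&:=\sum_j\Big((\xi-\partial\gamma_1-\cdots-\partial\gamma_j)(\phi_j)-2^{-j}\|\phi_j\|\Big)\\
&\phantom{:}=\xi(\psi_1)-\sum_i\Big(\gamma_i(\nabla\psi_i)+2^{-i}\|\phi_i\|\Big).
\end{align*}
This function is continuous and affine in $\gamma$ and concave in $\phi$. Fan's minimax theorem \cite{Fan} thus gives $\min_\gamma\sup_\phi G=\sup_\phi\min_\gamma G$, and the right side is at most $0$ by \eqref{eq:dualfeasible}.

So there is one $\gamma\in\Gamma$ with $G(\gamma,\phi)\le0$ for all $\phi\in\Lambda$. Sequences $\phi$ with a single nonzero term give \eqref{eq:series}, since the norm of a signed measure can be computed on bounded continuous functions. Each $\gamma_i$ is a flow because $F_i\subseteq R$. Lemma~\ref{lem:series} completes the proof of Theorem~\ref{thm:main}(b).

\section{Proof of Negative Part of Theorem~\ref{thm:main}}

Example~\ref{ex:rank} requires tests of high rank for a linear order, and Example~\ref{ex:binary} transfers it to eventual domination. Two further examples justify the remaining sharpness claims of the introduction.

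For a countable set $I$, fix positive numbers $\varepsilon_s$ with $\sum_{s\in I}\varepsilon_s<\infty$. Let $m_I$ be the product probability measure on $\Z^I$ whose $s$th factor gives the integer $k$ a mass proportional to $\exp(-\varepsilon_s|k|)$. For bounded $z\in\Z^I$, the translate of $m_I$ by $z$ has a density with respect to $m_I$ lying between $\exp(\pm\sum_s\varepsilon_s|z_s|)$. We write $\mathbf e_s$ for the unit vectors of $\Z^I$.

\begin{example}\label{ex:rank}
Fix $\alpha<\omega_1$. Let $I$ be the set of ordinals at most $s^*:=\omega\cdot(\alpha+1)$. Order $S=\Z^I$ lexicographically, so that $x<y$ when $x_s<y_s$ at the least index where they differ. This order is $F_\sigma$. Let $X$ have law $\mu:=m_I$, let $\nu_s$ be the law of $X-\mathbf e_s$, and put $\nu:=\nu_{s^*}$. All these laws are equivalent, and $\xi_s:=\nu_s-\mu$ satisfies $\|\xi_s\|\le e^{\varepsilon_s}-1$.

There is no monotone coupling. Indeed, suppose that $X\le Y$ almost surely, with $Y\sim\nu$. Let $s<s^*$, and suppose that $X$ and $Y$ agree almost surely at all earlier indices. Then $X_s\le Y_s$ almost surely, and equality of the two laws forces $X_s=Y_s$. By transfinite induction, $X$ and $Y$ agree below $s^*$. Hence $X_{s^*}\le Y_{s^*}$, which is impossible because $Y_{s^*}$ has the smaller mean.

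We claim that if $\Phi:S\to\R^T$ is a test of rank $\beta\le\alpha$, then
\begin{equation}\label{eq:rank}
\xi_s(\Phi)\in C_T\qquad\text{whenever }\omega\cdot(\beta+1)\le s\le s^*.
\end{equation}
The case $s=s^*$ says that \eqref{eq:test} holds in all ranks up to $\alpha$.

We prove \eqref{eq:rank} by induction on $\beta$. Let $\phi$ be the root coordinate of $\Phi$, and let $o\in\R^T$ be the unit vector at the root. Take $t=\omega\cdot\beta+k$ with $k\in\N$, so that $t<s$. The vector $\xi_t(\Phi)-\xi_t(\phi)o$ has root coordinate $0$. Its other components, if there are any, lie in the cones $C_{T_n}$ by the induction hypothesis. So it lies in $C_T$.

Since $X-\mathbf e_t<X-\mathbf e_s$, Lemma~\ref{lem:fatou} also gives $(\nu_s-\nu_t)(\Phi)\in C_T$. Adding the two vectors,
\[
\xi_s(\Phi)-\xi_t(\phi)\,o\in C_T.
\]
As $k\to\infty$ we have $\xi_t(\phi)\to0$. By definition, $C_T$ meets every line parallel to $o$ in a closed set, and \eqref{eq:rank} follows.
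\end{example}

\begin{example}\label{ex:binary}
Keep the notation of Example~\ref{ex:rank}, and choose finite sets $I_n\uparrow I$. Order $W_n:=\{-n,\ldots,n\}^{I_n}$ lexicographically. For $x\in\Z^I$, obtain $x^{(n)}\in W_n$ by restricting $x$ to $I_n$ and truncating its values to $[-n,n]$. Let $\iota(x)\in\{0,1\}^\N$ be the concatenation of the finite blocks $(\ind\{z\le x^{(n)}\})_{z\in W_n}$, $n\ge1$.

If $x<y$, then $x^{(n)}<y^{(n)}$ for all large $n$. Hence $\iota(x)\preceq\iota(y)$ and $\iota(y)\not\preceq\iota(x)$. The lexicographic order is linear, so $\iota$ is a continuous, injective order embedding.

A test for $\iota_\#\mu,\iota_\#\nu$ composes with $\iota$ to give a test of the same rank for $\mu,\nu$. So the image laws satisfy \eqref{eq:test} in all ranks up to $\alpha$. The map $\iota$ has Borel image and Borel inverse \cite[Corollary~15.2]{Kechris}, so a monotone coupling of the image laws would pull back to one of $\mu,\nu$. None exists, and Theorem~\ref{thm:main}(c) is proved.
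\end{example}

\begin{example}\label{ex:strict}
Let $S=\Z^\N\times\{0,1\}$. Let $R$ consist of the diagonal and all pairs $((x,0),(y,1))$ such that $y_n\ge x_n$ for all $n$ and $y_n=x_n+2$ for all large $n$. This is an $F_\sigma$ partial order. Let $X$ have law $m:=m_\N$, and put $\mathbf u=(1,1,\ldots)$. Let $\mu$ and $\nu$ be the laws of $(X,0)$ and $(X+\mathbf u,1)$.

A monotone coupling $((X,0),(Y,1))$ would give $2\le\liminf_n\mathbb E(Y_n-X_n)=1$ by Fatou's lemma. So there is none. Nevertheless,
\begin{equation}\label{eq:strict}
\mu(A)<\nu(A)\qquad\text{for all }A\in R^*\text{ with }0<\rho(A)<1.
\end{equation}

To see this, let $A_0,A_1\subseteq\Z^\N$ be the sections of $A$. The map $z\mapsto\ind_{A_0+z}$ is continuous from $\{0,1,2\}^\N$ to $L^1(m)$. This is clear for cylinder sets, and it extends to all Borel sets by the uniform bound on the densities. We have $A_0+z\subseteq A_1$ when $z$ is eventually $2$. So the inclusion holds up to a null set for every $z\in\{0,1,2\}^\N$.

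Taking $z=\mathbf u$ gives $\mu(A)\le\nu(A)$, and equality forces $A_1=A_0+\mathbf u$ up to a null set. In that case the choices $z=\mathbf u\pm\mathbf e_n$ show that $A_0$ is invariant, up to null sets, under every $\mathbf e_n$. Kolmogorov's zero-one law then gives $\rho(A)\in\{0,1\}$. This proves \eqref{eq:strict}, so the dual problem has exactly two maximizers up to null sets.

Now consider a Borel map from $S$ to a lexicographic power $\R^\alpha$, $\alpha<\omega_1$, which has bounded coordinates and is monotone on a set of full measure. If some coordinate is not almost everywhere constant, the first such coordinate is monotone on a set of full measure. By Lemma~\ref{lem:sep} and \eqref{eq:strict}, applied to its level sets, it has a strictly larger mean under $\nu$. Thus no lexicographic test detects the absence of a coupling.
\end{example}

\begin{example}\label{ex:coanalytic}
There are disjoint coanalytic sets $P,Q\subseteq\N^\N$ that no Borel set separates \cite[Section~35.A]{Kechris}. Let $R$ be the union of $P\times P$, $Q\times Q$ and the diagonal. This is a coanalytic equivalence relation. For Dirac masses at a point of $P$ and a point of $Q$, the two sides of \eqref{eq:JR} are $0$ and $1$.
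\end{example}

\section{Proof of Theorem~\ref{thm:attain}}

\subsection{A purely atomic marginal}

Reversing $R$ and exchanging the marginals if necessary, suppose that $\mu$ is purely atomic on $\sigma(R^*)$. Let $S_1,S_2,\ldots$ be disjoint atoms that carry $\mu$. Take couplings with $\pi_k(R)\to1-d$, and put
\[
\nu_{i,k}(B):=\pi_k\big(R\cap(S_i\times B)\big).
\]
Then $\sum_i\nu_{i,k}\le\nu$ and $\nu_{i,k}(S)\le\mu(S_i)$. Pass to a subsequence along which, for each $i$, the densities converge weakly in $L^2(\nu)$. The limit measures satisfy $\sum_i\nu_i\le\nu$ and $\nu_i(S)\le\mu(S_i)$. By dominated convergence, $\sum_i\nu_i(S)=1-d$. Let $\mu_i$ be the multiple of $\mu|_{S_i}$ with mass $\nu_i(S)$.

Let $A\in R^*$. If $\mu(A\cap S_i)>0$, then $\mu(S_i\setminus A)=0$, so $\nu_{i,k}(S\setminus A)=0$ for all $k$. Thus either $\mu_i(A)=0$ or $\nu_i(S\setminus A)=0$. It follows that any nonnegative $\mu'\le\mu_i$ and $\nu'\le\nu_i$ of equal positive mass satisfy $\mu'\le\nu'$ on $R^*$.

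By Theorem~\ref{thm:main}(a), some flow with marginals at most $\mu'$ and $\nu'$ has at least half of that mass. Start from $(\mu_i,\nu_i)$, apply this repeatedly to the remainders, and sum. We get a flow with marginals $\mu_i$ and $\nu_i$. The sum of these flows over $i$ has mass $1-d$ and is dominated by a coupling. This proves (a).

\subsection{Uniformly strict domination}

Part (b) reduces to the following case, in which every test can be compared with a real-valued one.

\begin{proposition}\label{prop:uniform}
Suppose that $\xi\ge0$ on $R^*$. Suppose also that for each $\varepsilon>0$ there is $\kappa\in(0,1]$ such that $\xi(A)\ge\kappa$ for all $A\in R^*$ with $\varepsilon\le\rho(A)\le1-\varepsilon$. Then some $\pi\in\Pi(\mu,\nu)$ has $\pi(R)=1$.
\end{proposition}

\begin{proof}
Call a Borel function $\psi:S\to\R$ \emph{increasing} if $\nabla\psi\ge0$ essentially on $R$. By Lemma~\ref{lem:sep}, each set $\{\psi>s\}$ then agrees almost everywhere with a member of $R^*$. Let $\psi^M$ be the truncation of $\psi$ to $[-M,M]$, and put
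\[
V(\psi):=\int_\R\xi(\psi>s)\,ds=\lim_{M\to\infty}\xi(\psi^M)\in[0,\infty].
\]
The limit is nondecreasing, $V$ is unchanged by adding constants, and $V(\psi)=\xi(\psi)$ for bounded $\psi$.

\emph{Step 1.} We find a bounded Borel function $q\ge0$, positive almost everywhere, such that
\begin{equation}\label{eq:poincare}
\int|\psi|\,q\,d\rho\le V(\psi)\qquad\text{for every increasing $\psi$ with $\rho$-median }0.
\end{equation}
Fix $0<\varepsilon<1/4$ and a corresponding $\kappa$. Consider the sets $B\in R^*$ with $\rho(B)\le\varepsilon$ and $\xi(B)\le\kappa\rho(B)$. This family contains $\emptyset$ and is closed under countable increasing unions. By exhaustion, it has a member $B$ that is maximal up to null sets.

Suppose that $A\in R^*$ has $\rho(A)\le1/2$ and $\xi(A)<\kappa\rho(A\setminus B)$. Then $\rho(A\setminus B)>0$ and
\[
\xi(A\cup B)\le\xi(A)+\xi(B)<\kappa\rho(A\cup B)\le\kappa.
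\]
Since $\rho(A\cup B)\le1-\varepsilon$, the hypothesis forces $\rho(A\cup B)<\varepsilon$. This contradicts maximality. Hence $\kappa\rho(A\setminus B)\le\xi(A)$ whenever $A\in R^*$ and $\rho(A)\le1/2$.

Apply the same argument with $R$ reversed and $\mu,\nu$ exchanged. It gives a set $B'$ with $\rho(B')\le\varepsilon$ such that $\kappa\rho(A^c\setminus B')\le\xi(A)$ whenever $A\in R^*$ and $\rho(A^c)\le1/2$. Integrate the first inequality over the sets $\{\psi>s\}$ with $s\ge0$, and the second over those with $s<0$. We obtain
\[
\kappa\int_{S\setminus(B\cup B')}|\psi|\,d\rho\le V(\psi).
\]
Summing these bounds with weights $2^{-n}$ along a sequence $\varepsilon_n\downarrow0$ gives \eqref{eq:poincare}.

\emph{Step 2.} We prove the following by induction on the rank. Every test $\Phi$ satisfies \eqref{eq:test}, so that $a_\Phi$ is defined. If $a_\Phi<\infty$, then there is an increasing $\psi$ with $h_\Phi\le\nabla\psi$ essentially on $R$ and $V(\psi)\le a_\Phi$.

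In rank $0$, take $\psi=\Phi$. Now let $\Phi=(\phi;\Phi_1,\Phi_2,\ldots)$, and put $b:=\liminf_na_{\Phi_n}$. If $b=\infty$, then $\xi(\Phi)\in C_T$ and $a_\Phi=\infty$, as required.

Otherwise, work along a subsequence on which the $a_{\Phi_n}$ are finite and tend to $b$. Take the functions $\psi_n$ given by the induction hypothesis, normalized to have median $0$. Truncate each $\psi_n$ at a level so high that it changes on a set of measure at most $2^{-n}$. By the Borel--Cantelli lemma, the truncated functions still satisfy $\liminf_n\nabla\psi_n\ge\liminf_nh_{\Phi_n}$ essentially on $R$. They also satisfy $\xi(\psi_n)\le a_{\Phi_n}$, so they are bounded in $L^1(q\rho)$ by \eqref{eq:poincare}.

By Koml\'os's theorem \cite{Komlos}, a subsequence has Ces\`aro means $\chi_n$ converging almost everywhere to a finite Borel function $\chi$. The function $\chi$ is increasing, and for each $M$,
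\[
\xi(\chi^M)=\lim_n\xi(\chi_n^M)\le\limsup_n\xi(\chi_n)\le b.
\]
So $V(\chi)\le b$. Put $\psi:=\phi+\chi$. Then $\nabla\psi\ge h_\Phi\ge0$ essentially on $R$, so $\psi$ is increasing. Since $\psi^M-\chi^M\to\phi$ boundedly,
\[
0\le V(\psi)=\xi(\phi)+V(\chi)\le\xi(\phi)+b.
\]
Hence $\xi(\Phi)\in C_T$ and $V(\psi)\le a_\Phi$. The induction is complete, and Theorem~\ref{thm:main}(b) gives the coupling.
\end{proof}

\subsection{Countably many dual maximizers}

Assume condition (b). If $d>0$, pass to the measures \eqref{eq:hat} with $r=d$. The monotone events of $\hat S$ are $\emptyset$, $\hat S$, and the sets $A\cup\{\top\}$ with $A\in R^*$. On the last of these, $\hat\nu-\hat\mu$ takes the value $e(A)/(1+d)$. So the new problem has value $0$ and inherits (b), and a monotone coupling for it gives an optimal coupling for the original problem. We may therefore assume $d=0$.

Work modulo $\rho$-null sets, and choose a maximal chain $\mathcal C$ of dual maximizers. It contains $\emptyset$ and $S$ and is closed under monotone sequential limits. Thus $\{\rho(A):A\in\mathcal C\}$ is a countable closed subset of $[0,1]$, and its complementary intervals have total length $1$. Each interval comes from consecutive members $A^-\subset A^+$ of the chain. The corresponding layers $U=A^+\setminus A^-$ partition $S$ up to a null set, and $\mu(U)=\nu(U)>0$.

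Fix a layer $U$. For $B\in R^*$, put $B^\circ:=A^-\cup(B\cap A^+)\in R^*$. Then $\xi(B\cap U)=\xi(B^\circ)\ge0$. If $\xi(B_n\cap U)\to0$, then $(B_n^\circ)$ is a maximizing sequence. By hypothesis and \eqref{eq:limsup}, a subsequence converges in measure to a maximizer lying between $A^-$ and $A^+$. By the maximality of $\mathcal C$, this limit is $A^-$ or $A^+$.

It follows that the normalized restrictions of $\mu$ and $\nu$ to $U$ satisfy the hypotheses of Proposition~\ref{prop:uniform}. The sum of the resulting couplings, with weights $\mu(U)$, is a coupling of $\mu,\nu$ concentrated on $R$.

Finally, suppose that the dual maximizer is unique. Every maximizing sequence has a subsequence with $\sum_ke(A_k)<\infty$. By \eqref{eq:limsup}, the upper and lower limits of this subsequence agree almost everywhere. So condition (b) holds, and Theorem~\ref{thm:attain} is proved.

\end{document}
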